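\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tcont}{t_{\mathrm{mix}}^{\mathrm{cont}}}
\newcommand{\tdis}{t_{\mathrm{mix}}^{\mathrm{dis}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the Gaussian mixing bounds for\\ gradient-adjusted underdamped Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
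Gradient-adjusted underdamped Langevin dynamics (GAUL) is a sampling method with momentum in which the position also receives a gradient drift and noise. For Gaussian targets, Zuo, Osher and Li bounded its mixing time in total variation. They also showed that its Euler--Maruyama discretization reaches a biased target in a number of steps governed by the square root of the condition number. We give a short proof of these results, with explicit constants. After the expected decay rate is subtracted from the drift matrix of a coordinate, its trace and determinant are nonnegative and in a fixed ratio. This gives one lemma on $2\times2$ matrices, from which both the continuous and the discrete bounds follow. The argument needs no formula for an eigenvalue, an eigenvector or the biased variance.
\end{abstract}

\section{Introduction}

Many computations in Bayesian statistics and machine learning require samples from a density $\pi\propto\exp(-f)$ on $\mathbb R^d$. Langevin algorithms produce approximate samples by adding Gaussian noise to an optimization method. For quadratic $f$ with condition number $\kappa$, momentum lowers the cost of optimization from order $\kappa$ to order $\sqrt\kappa$ \cite{polyak}, and one would like the same gain in sampling.

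Motivated by primal-dual damping and by Hessian-driven damping \cite{attouch}, Zuo, Osher and Li \cite{zol} proposed gradient-adjusted underdamped Langevin dynamics (GAUL). Their main theorem concerns the identity preconditioner, for which GAUL is
\begin{equation}\label{eq:gaul}
\begin{aligned}
dx_t&=\big(p_t-a\nabla f(x_t)\big)\,dt+\sqrt{2a}\,dW^{(1)}_t,\\
dp_t&=-\big(\nabla f(x_t)+\gamma p_t\big)\,dt+\sqrt{2\gamma}\,dW^{(2)}_t .
\end{aligned}
\end{equation}
Here $a,\gamma>0$, and $W^{(1)},W^{(2)}$ are independent standard Brownian motions in $\mathbb R^d$. Li, Zha and Tao \cite{lzt} had introduced this system as Hessian-free high-resolution dynamics. We reprove the main theorem of \cite{zol}, which can be summarized as follows.

\begin{theorem}[Informal; Zuo, Osher and Li]\label{thm:informal}
Let $f(x)=\frac12x^T\Lambda x$, where $\Lambda$ is symmetric with eigenvalues $s_1\ge\dots\ge s_d>0$ and $s_1>1>s_d$. Put $\kappa=s_1/s_d$, take $\gamma=as_d+2\sqrt{s_d}$, and start from $(x_0,p_0)\sim\cN(0,I_{2d})$. Let $0<\delta\le1/2$.
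\begin{itemize}
\item[(1)] For every $a>0$, the law of $x_t$ is within $\delta$ of $\pi$ in total variation after time $\cO(\log(d\kappa/\delta))/(as_d+2\sqrt{s_d})$.
\item[(2)] For $a=1$ and step size $h=1/(5s_1)$, the position of the Euler--Maruyama scheme is within $\delta$ of its stationary law $\tilde\pi$ after $\cO\big(\log(d\kappa/\delta)/(\kappa^{-1}+(\kappa s_1)^{-1/2})\big)$ steps.
\item[(3)] For $a=2/(\sqrt{s_1}-\sqrt{s_d})$ and $h=1/(2(as_1+\gamma))$, the number of steps is $\cO(\sqrt\kappa\log(d\kappa/\delta))$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:cont} and Corollary~\ref{cor:dis} give the precise bounds, and show that the implied constants above are absolute. The statement is Theorem~1.1 of \cite{zol} in the detailed form of Theorems 3.9, 3.15 and 3.16 there. (Numbering and comparisons refer to the arXiv version.) The initial law, the normalization $s_1>1>s_d$ and the term $\log\kappa$ all belong to that detailed form; see Remarks~\ref{rmk:normalization} and~\ref{rmk:log}. Part (2) is stated in \cite{zol} under the further hypothesis $\sqrt{s_1}-\sqrt{s_d}\ge2$, which we do not need.

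The proof in \cite{zol} computes the eigenvalues and generalized eigenvectors of a $3d\times3d$ system for the covariance. It compares the eigenvalues by differentiating their formulas, and controls the constants through inverse Gram matrices. The discrete case takes a second spectral analysis, a Jordan decomposition and the explicit stationary covariance. We replace these steps by two identities for the $2\times2$ drift matrix $G$ of a rescaled coordinate with curvature $s$. With $r=as_d+\sqrt{s_d}$, the first is
\[
\frac{\det(G-rI)}{\sqrt{s_d}+1/a}=\tr(G-rI)=a(s-s_d)\ge0 .
\]
It gives the decay rate of every coordinate, for the flow and for the scheme. The second says that the noise covariance is $G+G^T$. It implies that discretization can only increase the stationary variance, which is the lower bound needed to pass to total variation.

Section~\ref{sec:prelim} fixes notation and discusses related work. Section~\ref{sec:analysis} proves Theorem~\ref{thm:informal}, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{sec:postponed} contains a standard Gaussian estimate and two calculations that serve only for comparison with \cite{zol}.

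\section{Preliminaries}\label{sec:prelim}

In this section we recall the scheme and the notion of mixing time. Throughout, $\|\cdot\|$ is the operator norm.

\subsection{Euler--Maruyama discretization}
With step size $h>0$, the scheme for \eqref{eq:gaul} is
\begin{equation}\label{eq:em}
\begin{aligned}
x_{k+1}&=x_k+h\big(p_k-a\nabla f(x_k)\big)+\sqrt{2ah}\,\xi^{(1)}_k,\\
p_{k+1}&=p_k-h\big(\nabla f(x_k)+\gamma p_k\big)+\sqrt{2\gamma h}\,\xi^{(2)}_k,
\end{aligned}
\end{equation}
where the $\xi^{(j)}_k$ are independent $\cN(0,I_d)$ vectors. When this chain has a unique invariant law, we call its $x$-marginal the biased target $\tilde\pi$.

\subsection{Mixing times and earlier bounds}
Write $\TV(\mu,\nu)=\sup_S|\mu(S)-\nu(S)|$. Let $\rho_t$ be the law of $x_t$ in \eqref{eq:gaul}, and $\tilde\rho_k$ the law of $x_k$ in \eqref{eq:em}. For $0<\delta<1$, set
\[
\tcont(\delta)=\inf\{t:\TV(\rho_t,\pi)\le\delta\},\qquad
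\tdis(\delta)=\inf\{k:\TV(\tilde\rho_k,\tilde\pi)\le\delta\}.
\]
Our proofs also show that the distance stays at most $\delta$ at all times beyond the stated bounds. We use a weak form of a known Gaussian estimate \cite{dmr}; its short proof is in Appendix~\ref{sec:postponed}.

\begin{lemma}\label{lem:tv}
If $v_i>0$ and $|u_i/v_i-1|\le\varepsilon$ for $1\le i\le d$, then the centered Gaussian laws with covariances $\diag(u_i)$ and $\diag(v_i)$ are at total variation distance at most $2\sqrt d\,\varepsilon$.
\end{lemma}

\begin{remark}
For strongly convex $f$, \cite{lzt} proves Wasserstein contraction of \eqref{eq:gaul} at large friction, $\gamma^2>s_1+s_d$ in our notation. More general potentials are treated in \cite{wwz,el,lwwz}. The total variation bounds of \cite{lwwz} concern another discretization and need an initial density that is square integrable relative to equilibrium, which fails here when $s_1\ge2$. Square-root rates on Gaussian targets are known for other momentum schemes \cite{glmm,fhgp,bourabee}. Of these, \cite{fhgp} is closest in method: it bounds the powers of an iteration matrix and sums the noise series, in Wasserstein distance. We know of no earlier proof of Theorem~\ref{thm:informal} other than that of \cite{zol}.
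\end{remark}

\begin{remark}
Our tools are classical. Reducing a momentum method to $2\times2$ blocks, with real and nonreal eigenvalues treated separately, goes back to Polyak \cite{polyak}; see \cite{cgz} for noisy iterations. Bounds on powers and exponentials through the Schur form are due to Henrici \cite{henrici} and Van Loan \cite{vanloan}, and triangular forms are applied to momentum methods in \cite{hj}. The coordinates in which the diffusion matrix is the symmetric part of the drift are standard for linear Fokker--Planck equations \cite{ass}. The plan of following the covariance and then converting to total variation is that of \cite{zol}. What we add is the shift by $r$ in Lemma~\ref{lem:matrix} and the short route through these tools that it opens.
\end{remark}

\section{Analysis of GAUL for Gaussian targets}\label{sec:analysis}

In this section we reduce to one coordinate, prove the matrix lemma, and apply it in continuous and then in discrete time.

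\subsection{Problem set-up}
We keep the potential, the friction and the initial law of Theorem~\ref{thm:informal}. Let $a>0$ be arbitrary, and put
\[
r=as_d+\sqrt{s_d},\qquad\text{so that}\qquad
\gamma=r+\sqrt{s_d}=2r-as_d,\qquad \sqrt{s_1}\le\sqrt\kappa\,r .
\]
Applying one orthogonal matrix to both $x$ and $p$ preserves the initial law, the noise and total variation. We may therefore take $\Lambda=\diag(s_1,\dots,s_d)$. The pairs $(x^{(i)},p^{(i)})$ are then independent centered Gaussian vectors at all times.

Fix $i$, write $s=s_i$, and let $Z=(\sqrt s\,x^{(i)},p^{(i)})^T$. Define
\[
G=\begin{pmatrix}as&-\sqrt s\\ \sqrt s&\gamma\end{pmatrix},\qquad A=I-hG .
\]
Since $G+G^T=\diag(2as,2\gamma)$, equations \eqref{eq:gaul} and \eqref{eq:em} become
\[
dZ_t=-GZ_t\,dt+\sqrt{G+G^T}\,dW_t,\qquad
Z_{k+1}=AZ_k+\sqrt{h(G+G^T)}\,\xi_k .
\]
Thus the covariance $\Sigma$ of $Z$ satisfies $\dot\Sigma=-G\Sigma-\Sigma G^T+G+G^T$ in the first case and $\Sigma_{k+1}=A\Sigma_kA^T+h(G+G^T)$ in the second. In terms of $E=\Sigma-I$,
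\begin{equation}\label{eq:E}
\dot E_t=-GE_t-E_tG^T,\qquad E_{k+1}=AE_kA^T+h^2GG^T .
\end{equation}
In both cases $E_0=\diag(s-1,0)$, so $\|E_0\|\le\kappa$. The variance of $x^{(i)}$ is $(1+E_{11})/s$.

\begin{lemma}[A matrix lemma]\label{lem:matrix}
Let $s_d\le s\le s_1$. Then $\|e^{-tG}\|\le(1+2\sqrt s\,t)e^{-rt}$ for $t\ge0$. If
\begin{equation}\label{eq:step}
h\big(\gamma+\max\{as_1,1/a\}\big)\le1,
\end{equation}
then $q=1-hr$ lies in $[1/2,1)$, and $\|A^k\|\le q^k+2\sqrt s\,hk\,q^{k-1}$ for $k\ge0$.
\end{lemma}

\begin{proof}
The shifted matrix
\[
B=G-rI=\begin{pmatrix}a(s-s_d)-\sqrt{s_d}&-\sqrt s\\ \sqrt s&\sqrt{s_d}\end{pmatrix}
\]
has $\tr B=a(s-s_d)\ge0$ and $\det B=(\sqrt{s_d}+1/a)\tr B\ge0$. Its eigenvalues therefore have nonnegative real part, and those of $G$ have real part at least $r$.

Condition \eqref{eq:step} says that
\[
q\ge h(\sqrt{s_d}+as_1)\qquad\text{and}\qquad q\ge h(\sqrt{s_d}+1/a).
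\]
The first inequality gives $q\ge hr=1-q$ and $q\ge h\tr B$. Let $\mu$ be an eigenvalue of $B$. If $\mu$ is real, then $0\le\mu\le\tr B$, so $0\le q-h\mu\le q$. If not, the second inequality gives
\[
|q-h\mu|^2=q^2-h\,(q\tr B-h\det B)\le q^2 .
\]
Hence the eigenvalues of $A=qI-hB$ have modulus at most $q$.

Now take an orthonormal basis of $\mathbb C^2$ whose first vector is an eigenvector of $G$. In this basis $G$ becomes
$\left(\begin{smallmatrix}\lambda_1&b\\0&\lambda_2\end{smallmatrix}\right)$.
The upper right entry of $G-G^*$ is also $b$, so $|b|\le\|G-G^*\|=2\sqrt s$. With $z_j=1-h\lambda_j$, the triangular matrices $e^{-tG}$ and $A^k$ have diagonal entries $e^{-t\lambda_j}$ and $z_j^k$, and upper right entries
\[
-b\int_0^te^{-u\lambda_1-(t-u)\lambda_2}\,du
\qquad\text{and}\qquad
-hb\sum_{j=0}^{k-1}z_1^jz_2^{k-1-j}.
\]
These have modulus at most $2\sqrt s\,te^{-rt}$ and $2\sqrt s\,hkq^{k-1}$. The diagonal parts have norm at most $e^{-rt}$ and $q^k$, and the triangle inequality finishes the proof.
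\end{proof}

\subsection{Continuous time analysis}

\begin{theorem}[Continuous mixing time]\label{thm:cont}
For all $a>0$ and $t\ge0$,
\begin{equation}\label{eq:tvcont}
\TV(\rho_t,\pi)\le2\sqrt d\,\kappa\,(1+2\sqrt{s_1}\,t)^2e^{-2rt}.
\end{equation}
Consequently, for $0<\delta<1$,
\begin{align}
\tcont(\delta)&\le\frac{2\log(32\sqrt d\,\kappa^2/\delta)}{as_d+2\sqrt{s_d}},\label{eq:mix1}\\
\tcont(\delta)&\le\frac{\log(2\sqrt d\,\kappa)+2\log(1+4\kappa/a)+\log(1/\delta)}{as_d+2\sqrt{s_d}}.\label{eq:mix2}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:E}, $E_t=e^{-tG}E_0e^{-tG^T}$. The relative error in the variance of $x^{(i)}$ is therefore $|(E_t)_{11}|\le\kappa\|e^{-tG}\|^2$, and Lemmas~\ref{lem:matrix} and~\ref{lem:tv} give \eqref{eq:tvcont}.

From $\sqrt{s_1}\le\sqrt\kappa\,r$ we get $1+2\sqrt{s_1}\,t\le4\sqrt\kappa\,e^{rt/2}$, which yields \eqref{eq:mix1} because $r\ge\gamma/2$. From $\sqrt{s_1}\le\kappa s_d$ we get $1+2\sqrt{s_1}\,t\le(1+4\kappa/a)e^{as_dt/2}$, which yields \eqref{eq:mix2} because $2r-as_d=\gamma$.
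\end{proof}

Bound \eqref{eq:mix1} is part (1) of Theorem~\ref{thm:informal}, uniformly in $a$. For fixed $a>0$, bound \eqref{eq:mix2} also retains the coefficient $1$ of $\log(1/\delta)$ in \cite[Theorem~3.9]{zol}.

\begin{remark}
The time dependence in \eqref{eq:tvcont} is the right one. For $s=s_d$ we have $B^2=0$, so $e^{-tG}=e^{-rt}(I-tB)$ and
\[
(E_t)_{11}=(s_d-1)(1+\sqrt{s_d}\,t)^2e^{-2rt}.
\]
The prefactor $t$ in the covariance bound of \cite[Theorem~3.4]{zol} should thus be $t^2$. The formula also explains why $a$ appears in the numerator of \eqref{eq:mix2}: at $a=0$ the error is not $\cO(e^{-\gamma t})$.

The optimality of the friction, also proved in \cite{zol}, follows from another shift. For $s=s_d$ and any $\gamma$, the matrix $G-as_dI$ has determinant $s_d$. Its eigenvalues can both have real part at least $\sqrt{s_d}$ only if both equal $\sqrt{s_d}$, and the trace then forces $\gamma=as_d+2\sqrt{s_d}$.
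\end{remark}

\subsection{Discrete time analysis}
One estimate covers all the step sizes allowed by Lemma~\ref{lem:matrix}.

\begin{theorem}[Discrete mixing time]\label{thm:dis}
Let $a,h>0$ satisfy \eqref{eq:step}. Then \eqref{eq:em} has a unique invariant law, which is a centered Gaussian, and for all $k\ge0$,
\begin{equation}\label{eq:tvdis}
\TV(\tilde\rho_k,\tilde\pi)\le164\sqrt d\,\kappa^3(1+4\sqrt{s_1}\,hk)^2(1-hr)^{2k}
\le\sqrt d\,(11\kappa)^4e^{-hrk}.
\end{equation}
In particular, $\tdis(\delta)\le\lceil\ell/(hr)\rceil$, where $\ell=\log\big(\sqrt d\,(11\kappa)^4/\delta\big)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:matrix} and the definition of $G$ give
\[
h\sum_{j\ge0}\|A^j\|\le\frac1r+\frac{2\sqrt s}{r^2}\le\frac{3\sqrt\kappa}{r},
\qquad
\|G\|\le\gamma+(as+\sqrt s)\le2r+\kappa r\le3\kappa r .
\]
So the series $E_\infty=h^2\sum_{j\ge0}(A^jG)(A^jG)^T$ converges to a positive semidefinite matrix with
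\[
\|E_\infty\|\le\Big(\|G\|\,h\sum_{j\ge0}\|A^j\|\Big)^2\le81\kappa^3 .
\]
It is a fixed point of the recursion in \eqref{eq:E}, so $\cN(0,I+E_\infty)$ is invariant for $Z_k$. The product of these laws is the only invariant law of the rescaled chain: since $A^k\to0$ in each coordinate, the difference of two copies driven by the same noise tends to zero.

Subtracting the fixed point gives $E_k-E_\infty=A^k(E_0-E_\infty)(A^k)^T$. As $(E_\infty)_{11}\ge0$, the relative error in the variance of $x^{(i)}$ is
\[
\frac{|(E_k-E_\infty)_{11}|}{1+(E_\infty)_{11}}\le82\kappa^3\|A^k\|^2\le82\kappa^3(1+4\sqrt{s_1}\,hk)^2q^{2k},
\]
where we used $q\ge1/2$. Lemma~\ref{lem:tv} gives the first inequality in \eqref{eq:tvdis}. The second follows from $q\le e^{-hr}$, $1+4\sqrt{s_1}\,hk\le8\sqrt\kappa\,e^{hrk/2}$ and $164\cdot64<11^4$.
\end{proof}

\begin{corollary}[Two choices of $a$]\label{cor:dis}
If $a=1$ and $h=1/(5s_1)$, then
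\[
\tdis(\delta)\le\Big\lceil\frac{5\ell}{\kappa^{-1}+(\kappa s_1)^{-1/2}}\Big\rceil .
\]
If $a=2/(\sqrt{s_1}-\sqrt{s_d})$ and $h=1/(2(as_1+\gamma))$, then $\tdis(\delta)\le\lceil4\sqrt\kappa\,\ell\rceil$.
\end{corollary}

\begin{proof}
In both cases $a^2s_1\ge1$, so \eqref{eq:step} reads $h(as_1+\gamma)\le1$. In the first case it holds because $\gamma\le3s_1$, and $5hr=(s_d+\sqrt{s_d})/s_1=\kappa^{-1}+(\kappa s_1)^{-1/2}$. In the second it holds by the choice of $h$. There $2=a(\sqrt{s_1}-\sqrt{s_d})$ gives $\gamma=a\sqrt{s_1s_d}$, so
\[
hr=\frac{as_d+\gamma}{4(as_1+\gamma)}=\frac{s_d+\sqrt{s_1s_d}}{4(s_1+\sqrt{s_1s_d})}=\frac1{4\sqrt\kappa}.\qedhere
\]
\end{proof}

This proves parts (2) and (3), and completes the proof of Theorem~\ref{thm:informal}.

\begin{remark}\label{rmk:bias}
Condition \eqref{eq:step} includes the whole range $a\ge2/(\sqrt{s_1}-\sqrt{s_d})$, $h<1/(as_1+\gamma)$ of \cite[Theorem~3.14]{zol}. The factor $(1-hr/2)^2$ per step obtained there improves to $(1-hr)^2$. In \cite{zol}, $\tilde\pi$ is specified by a formula for its variances. Our proof does not use the formula, but Appendix~\ref{sec:postponed} confirms that it describes the same law.
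\end{remark}

\begin{remark}\label{rmk:normalization}
The normalization $s_1>1>s_d$ enters Theorems~\ref{thm:cont} and~\ref{thm:dis} only through $|s-1|\le\kappa$ and $\sqrt{s_1}\le\kappa s_d$. Both theorems therefore hold for every positive definite $\Lambda$, with $\kappa$ replaced by $\max\{s_1,1\}/\min\{s_d,1\}$. In Corollary~\ref{cor:dis} only $\ell$ changes. Its first case then needs $s_1\ge1$, which follows from the hypothesis $\sqrt{s_1}-\sqrt{s_d}\ge2$ of \cite{zol}, and its second needs $s_1>s_d$.
\end{remark}

\begin{remark}\label{rmk:log}
The informal Theorem~1.1 of \cite{zol} writes $\log(d/\delta)$ where its detailed versions have $\log(d\kappa/\delta)$. This must be read as suppressing a dependence on the spectrum. With $\log(d/\delta)$ and absolute constants, parts (1) and (3) would be false, as an example in Appendix~\ref{sec:postponed} shows.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
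The Gaussian mixing bounds for GAUL follow from the trace and determinant of one shifted $2\times2$ matrix. The flow relaxes at rate $r$ and the scheme at rate $hr$ per step, and the square-root bound comes from the identity $hr=1/(4\sqrt\kappa)$. As in \cite{zol}, the discrete bounds measure the distance to the biased target, not to $\pi$. The reduction to independent coordinates uses that $f$ is quadratic, so general potentials require other methods.

\appendix
\section{Postponed proofs}\label{sec:postponed}

Only the first of these proofs is used for Theorem~\ref{thm:informal}.

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
The claim is trivial if $\varepsilon\ge1/2$. Otherwise $w_i=u_i/v_i\ge1/2$, and $-\log w\le1/w-1$ bounds the relative entropy of the first law with respect to the second:
\[
\KL=\frac12\sum_i(w_i-1-\log w_i)\le\sum_i\frac{(w_i-1)^2}{2w_i}\le d\varepsilon^2 .
\]
Now apply Pinsker's inequality $\TV\le\sqrt{\KL/2}$ \cite[Lemma~2.5]{tsybakov}.
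\end{proof}

\begin{proof}[The variance formula in Remark~\ref{rmk:bias}]
Write $E=E_\infty$, $T=\tr G=as+\gamma$ and $D=\det G=s(1+a\gamma)$. The fixed point equation is $GE+EG^T=hG(I+E)G^T$, or equivalently $G^{-1}E+EG^{-T}=h(I+E)$. With $u=\gamma-hD/2$ and $w=as-hD/2$, its entries read
\[
uE_{11}+\sqrt s\,E_{12}=\tfrac{hD}2,\qquad
wE_{22}-\sqrt s\,E_{12}=\tfrac{hD}2,\qquad
(u+w)E_{12}+\sqrt s\,(E_{22}-E_{11})=0 .
\]
Adding them with weights $s+w(u+w)$, $s$ and $-w\sqrt s$ leaves
\[
(u+w)(s+uw)E_{11}=\tfrac{hD}{2}\big(2s+w(u+w)\big).
\]
Here $u+w=T-hD=(1-\det A)/h$ and $4(s+uw)/D=4-2hT+h^2D=\det(I+A)$. Neither vanishes, since $A$ has spectral radius less than $1$. The variance of $x^{(i)}$ under $\tilde\pi$ is thus
\begin{equation}\label{eq:variance}
\frac{1+E_{11}}{s}=\frac1s\left(1+\frac{h\big(4s+(2as-hD)(T-hD)\big)}{(T-hD)(4-2hT+h^2D)}\right).
\end{equation}
Substituting for $T$ and $D$ gives equation (B.24) of \cite{zol}.
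\end{proof}

\begin{proof}[The example in Remark~\ref{rmk:log}]
Fix $n\ge17$ and take $d=4$, $s_4=\frac14$, $s_3=n^2+\frac14$ and $s_2=4n^2+\frac14$. Choose $a$ and $h$ as in part (3), and let $s_1\to\infty$. Then $a\to0$, $\gamma\to1$ and $h\sqrt\kappa\to\frac12$.

Consider the two coordinates with $s=\omega^2+\frac14$, $\omega\in\{n,2n\}$. For them $(E_\infty)_{11}\to0$ by \eqref{eq:variance}. Uniformly for $t\le\log n$, both $(e^{-tG})_{11}$ and its Euler approximation $(A^k)_{11}$, with $t=kh$, approach
\[
g_\omega(t)=e^{-t/2}\Big(\cos\omega t+\frac{\sin\omega t}{2\omega}\Big),
\]
the solution of $\ddot g+\dot g+sg=0$ with $g(0)=1$ and $\dot g(0)=0$. By \eqref{eq:E},
\[
(E_t)_{11}=(s-1)(e^{-tG})_{11}^2,\qquad (E_k)_{11}\ge(s-1)(A^k)_{11}^2 .
\]
Since $\max\{|\cos nt|,|\cos2nt|\}\ge\frac12$, at each $t\le\log n$ one of the two coordinates has $(s-1)g_\omega(t)^2\ge(n^2-1)/(16n)>1$.

So, for large $s_1$ and at every time up to $\log n$, some coordinate has at least twice its stationary variance, both in the flow and in the scheme. Testing whether it exceeds its stationary standard deviation in absolute value shows that the total variation distance is greater than $1/10$. Hence $\tcont(1/10)\ge\log n$ and $\tdis(1/10)\ge\sqrt\kappa\log n$ for large $s_1$, while $d=4$ and $n$ is arbitrary.
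\end{proof}

\end{document}
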